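\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newcommand{\Arg}{\mathit{Arg}}
\newcommand{\attacks}{\rightharpoonup}
\newcommand{\supports}{\rightsquigarrow}
\tikzset{vertex/.style={circle,draw,inner sep=0pt,minimum size=16pt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Aggregating Support-Relations: A Short Proof of the\\
Dictatorship Theorem for Preferred Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who agree on the attacks in a debate may still disagree on which arguments
support which. Chen (2021) proved that, with at least five arguments, every unanimous,
grounded, neutral and independent rule for aggregating their support-relations that
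preserves d-preferred, s-preferred or c-preferred extensions is a dictatorship. We give
a short, self-contained proof under the same definitions, in which both supported and
secondary attacks count. It uses a single scenario, with four arguments and two attacks,
and a single counting identity. Four arguments therefore suffice, which refutes the
conjecture that five are needed. We also show that if only direct and supported attacks
count, Chen's statement remains true for d- and s-preferred extensions but is false for
c-preferred extensions.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A bipolar argumentation framework~\cite{CL05,CL13} records two kinds of interaction
between arguments: attacks, as in Dung's theory~\cite{Dung95}, and supports. Members of
a group who accept different supports can nevertheless arrive at the same position. One
would like that position to survive when their views are merged. The next example shows
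why this is difficult.

\begin{example}\label{ex:main}
A debate has four arguments, of which $A$ attacks $B$ and $C$ attacks $D$. An attack on
an argument is taken to hit everything that the argument supports, directly or
indirectly. Three agents hold the views in Figure~\ref{fig:main}. Each of them can
accept $A$, but cannot add $C$ to it: for the first agent $A$ hits $C$, for the second
$C$ hits $A$, and for the third $C$ hits itself.

Suppose the group adopts the supports that have a majority. Then it adopts none, and
nothing excludes $C$ any longer. Suppose instead that it adopts every support that
someone proposes. Then $A$ hits itself through $B$ and $D$, and has to be given up.
\end{example}

\begin{figure}[ht]
\centering
\newcommand{\base}{%
  \node[vertex] (A) at (0,1.5) {$A$};
  \node[vertex] (B) at (1.9,1.5) {$B$};
  \node[vertex] (C) at (1.9,0) {$C$};
  \node[vertex] (D) at (0,0) {$D$};
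  \draw (A) -- (B); \draw (C) -- (D);}
\begin{tikzpicture}[->,>=latex,thick,shorten >=1pt,font=\small]
  \begin{scope}
    \base \draw[dashed] (B) -- (C); \draw[dashed] (B) -- (D);
    \node at (0.95,-0.9) {$R_1$};
  \end{scope}
  \begin{scope}[xshift=4.2cm]
    \base \draw[dashed] (D) -- (A);
    \node at (0.95,-0.9) {$R_2$};
  \end{scope}
  \begin{scope}[xshift=8.4cm]
    \base \draw[dashed] (D) to[bend right=30] (C);
    \node at (0.95,-0.9) {$R_3$};
  \end{scope}
\end{tikzpicture}
\caption{The three views in Example~\ref{ex:main} and in the proof of
Theorem~\ref{thm:main}. Solid arrows are attacks and dashed arrows are supports.}
\label{fig:main}
\end{figure}

Chen~\cite[Theorem~8]{Chen21} showed that such failures cannot be avoided by choosing a
better rule. With at least five arguments, a unanimous, grounded, neutral and independent
rule that preserves d-, s- or c-preferred extensions is a dictatorship. Chen's proof
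introduces two meta-properties and builds a separate scenario for each. From these it
derives the ultrafilter axioms for the winning coalitions, and it concludes by quoting
the correspondence between ultrafilters and dictators.

We show that Example~\ref{ex:main} is enough to prove the theorem. Divide the agents into
three groups in any way, and give one of the three views to each group. Exactly one group
must get its supports accepted. The indicator of winning is therefore an additive
function on coalitions, and all of its weight lies on one agent. The three kinds of
admissibility coincide in the example, so one verification covers all three semantics.
The same proof covers Chen's companion theorem on necessary
support~\cite[Theorem~9]{Chen21}, and it needs only four arguments.

\paragraph{Paper overview}
Sections~\ref{sec:baf} and~\ref{sec:model} collect the definitions.
Section~\ref{sec:results} gives the complete proof of the main theorem, and then states
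supplementary results on deductive support and stable extensions.
Section~\ref{sec:related} compares the proof with earlier work, and
Section~\ref{sec:conclusion} concludes.

\section{Bipolar argumentation}\label{sec:baf}

We use the definitions of~\cite{Chen21}, which are adapted from~\cite{CL05}. A
\emph{bipolar argumentation framework} (BAF) $\langle\Arg,\attacks,\supports\rangle$
consists of a finite set $\Arg$ of arguments and two disjoint binary relations on it, the
(direct) \emph{attacks} and the \emph{supports}. Disjointness is known as the
\emph{essential constraint}. Cycles and loops are allowed.

\begin{definition}\label{def:attack}
For $k\geq 3$, a chain $A_1\supports\cdots\supports A_{k-1}\attacks A_k$ is a
\emph{supported attack} by $A_1$ on $A_k$, and a chain
$A_1\attacks A_2\supports\cdots\supports A_k$ is a \emph{secondary attack} by $A_1$ on
$A_k$. A set $\Delta\subseteq\Arg$ \emph{set-attacks} $B$ if some member of $\Delta$ has
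a direct, supported or secondary attack on $B$. It \emph{set-supports} $B$ if a chain of
one or more supports leads from a member of $\Delta$ to $B$.
\end{definition}

\begin{definition}
A set $\Delta\subseteq\Arg$ is
\begin{itemize}
\item \emph{conflict-free} if it set-attacks none of its members;
\item \emph{safe} if it is conflict-free and set-attacks no argument that it
set-supports;
\item \emph{closed} if it contains every argument that it set-supports;\footnote{This is
how closedness is used in the proofs of~\cite{Chen21}, for instance in that of Lemma~3:
the closure of a set is understood to contain the set.}
\item \emph{self-defending} if every direct attacker of a member of $\Delta$ is directly
attacked by a member of $\Delta$.
\end{itemize}
\end{definition}

\begin{definition}
A self-defending set is \emph{d-admissible} if it is conflict-free, \emph{s-admissible}
if it is safe, and \emph{c-admissible} if it is conflict-free and closed. The
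inclusion-maximal sets of these three kinds are the \emph{d-preferred},
\emph{s-preferred} and \emph{c-preferred extensions}. A \emph{stable extension} is a
conflict-free set that set-attacks every argument outside it.
\end{definition}

We call Definition~\ref{def:attack} the \emph{standard reading} of set-attack. It is
Definition~4 of~\cite{Chen21}, where direct attacks appear as secondary attacks with
$k=2$. Chen also associates secondary attacks with necessary support, and supported
attacks with deductive support. This suggests two restrictions. In the \emph{necessary
reading} only direct and secondary attacks count as set-attacks, and in the
\emph{deductive reading} only direct and supported attacks do.

\section{The model}\label{sec:model}

Let $N=\{1,\dots,n\}$, with $n\geq 2$, be a set of agents who share the arguments and the
attacks. Agent $i$ reports a support-relation $S_i\subseteq\Arg\times\Arg$, and
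$(S_1,\dots,S_n)$ is called a \emph{profile}. The \emph{backers} of a support $s$ are the
agents $i$ with $s\in S_i$. An \emph{aggregation rule} is a map
$F\colon(2^{\Arg\times\Arg})^n\to 2^{\Arg\times\Arg}$. We say that it \emph{accepts} the
supports in its output.

\begin{definition}
An aggregation rule $F$ is
\begin{itemize}
\item \emph{unanimous} if it accepts every support backed by all agents;
\item \emph{grounded} if it accepts no support that has no backers;
\item \emph{neutral} if, within any profile, two supports with the same backers are both
accepted or both rejected;
\item \emph{independent} if a support with the same backers in two profiles is accepted
in both or in neither;
\item a \emph{dictatorship} if there is an agent $i$ with $F(S_1,\dots,S_n)=S_i$ for all
profiles.
\end{itemize}
\end{definition}

For example, the \emph{nomination rule} returns $S_1\cup\dots\cup S_n$. It satisfies the
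first four conditions and is not a dictatorship.

\begin{definition}
A rule $F$ \emph{preserves} a property $P$ of support-relations if $F(S_1,\dots,S_n)$ has
$P$ whenever every $S_i$ has $P$. It \emph{preserves d-preferred extensions} if, for
every attack relation $\attacks$ on $\Arg$ and every $\Delta\subseteq\Arg$, it preserves
the following property of $S$: the triple $\langle\Arg,\attacks,S\rangle$ is a BAF with
$\Delta$ as a d-preferred extension. The other semantics are treated in the same way.
\end{definition}

\section{Preservation results}\label{sec:results}

Section~\ref{sec:main} contains the whole proof of the main theorem. The results after it
are supplementary and are proved in the appendix.

\subsection{Preservation of preferred extensions}\label{sec:main}

We first show that the pattern seen in Example~\ref{ex:main} forces a dictator.

\begin{lemma}\label{lem:three}
Let $R_1,R_2,R_3$ be pairwise disjoint support-relations. Let $P$ be a property that
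holds for each of them but fails for $\emptyset$, $R_1\cup R_2$ and
$R_1\cup R_2\cup R_3$. Then every grounded, neutral and independent rule $F$ that
preserves $P$ is a dictatorship.
\end{lemma}

\begin{proof}
For $X\subseteq N$, consider the profile in which the members of $X$ report all supports
and the other agents report none. By neutrality, $F$ accepts either all supports or none.
Put $w(X)=1$ in the first case and $w(X)=0$ in the second. By independence, in every
profile a support whose set of backers is $X$ is accepted if and only if $w(X)=1$. By
groundedness, $w(\emptyset)=0$.

Partition $N$ into three possibly empty sets $X_1,X_2,X_3$, and let the members of $X_j$
report $R_j$. The outcome has $P$, and it is the union of those $R_j$ with $w(X_j)=1$. So
at least one part has value $1$, and $X_1$ and $X_2$ do not both have value $1$. As the
parts can be numbered in any order,
\[
  w(X_1)+w(X_2)+w(X_3)=1 .
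\]
Comparing the partitions $(X,Y,Z)$ and $(X\cup Y,\emptyset,Z)$ gives
$w(X\cup Y)=w(X)+w(Y)$ for disjoint $X$ and $Y$. Hence $w(X)=\sum_{i\in X}w(\{i\})$. The
partition $(N,\emptyset,\emptyset)$ gives $w(N)=1$, so exactly one agent $i$ has
$w(\{i\})=1$. Thus $w(X)=1$ if and only if $i\in X$, and $i$ is a dictator.
\end{proof}

It remains to check the example.

\begin{theorem}\label{thm:main}
Let $|\Arg|\geq 4$, and adopt the standard or the necessary reading. If a grounded,
neutral and independent rule preserves d-preferred extensions, or s-preferred extensions,
or c-preferred extensions, then it is a dictatorship.
\end{theorem}

\begin{proof}
Choose distinct arguments $A,B,C,D$, let $A\attacks B$ and $C\attacks D$ be the only
attacks, and put
\[
  R_1=\{B\supports C,\ B\supports D\},\qquad
  R_2=\{D\supports A\},\qquad
  R_3=\{D\supports C\}.
\]
These sets are disjoint from each other and from the attacks. Let
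$\Gamma=\Arg\setminus\{B,D\}$ and $\Delta=\Gamma\setminus\{C\}$. We apply
Lemma~\ref{lem:three} to the property $P$ that $\Delta$ is a preferred extension of the
given kind.

Take any support-relation contained in $R_1\cup R_2\cup R_3$. The members of $\Gamma$
have no direct attackers, so $B$ and $D$ cannot be defended, and the self-defending sets
are exactly the subsets of $\Gamma$. No member of $\Gamma$ supports anything, so these
sets are closed, launch no supported attacks, and are safe whenever they are
conflict-free. In all three senses, then, the admissible sets are the conflict-free
subsets of $\Gamma$. Consequently
\[
  P\text{ holds}\iff \Delta\text{ is conflict-free and }\Gamma\text{ is not.}
\]
Under $R_1$, $R_2$ and $R_3$, the set $\Gamma$ has the respective conflicts
\[
  A\attacks B\supports C,\qquad C\attacks D\supports A,\qquad C\attacks D\supports C,
\]
and under $\emptyset$ it has none. The only possible conflict in $\Delta$ is
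$A\attacks B\supports D\supports A$, which uses one support from $R_1$ and one from
$R_2$. So $P$ holds for each $R_j$ and fails for $\emptyset$, $R_1\cup R_2$ and
$R_1\cup R_2\cup R_3$.
\end{proof}

With the standard reading, Theorem~\ref{thm:main} implies Theorem~8 of~\cite{Chen21}, and
with the necessary reading it implies Theorem~9. It also refutes the conjecture, made
after Theorem~8 there, that the bound $|\Arg|\geq 5$ is sharp. Unanimity is not assumed,
and preservation is used for just one attack relation and one set $\Delta$.

\subsection{Preservation under the deductive reading}

A remark in~\cite{Chen21} describes Theorem~8 as assuming deductive support. One might
take this to mean that secondary attacks should be discarded altogether. Two of the three
cases then still follow from Lemma~\ref{lem:three}.

\begin{theorem}\label{thm:deductive}
Let $|\Arg|\geq 5$, and adopt the deductive reading. If a grounded, neutral and
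independent rule preserves d-preferred extensions, or s-preferred extensions, then it is
a dictatorship.
\end{theorem}

The third case is false in that reading.

\begin{proposition}\label{prop:nomination}
In the deductive reading, the nomination rule preserves c-preferred extensions.
\end{proposition}

\subsection{Preservation of stable extensions}

Chen's remaining impossibility theorem~\cite[Theorem~10]{Chen21} also follows from
Lemma~\ref{lem:three} and a single scenario.

\begin{theorem}\label{thm:stable}
Let $|\Arg|\geq 5$, and adopt the standard or the deductive reading. If a grounded,
neutral and independent rule preserves stable extensions, then it is a dictatorship.
\end{theorem}

\section{Related work}\label{sec:related}

The model and the dictatorship theorems for five arguments are due to
Chen~\cite{Chen21}, whose proofs are the only earlier ones we know. They follow the
graph-aggregation method of Endriss and Grandi~\cite{EG17}, which Chen and
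Endriss~\cite{CE19} had applied to attack relations. We keep two ideas from this line of
work: describing a rule by its winning coalitions, and testing a property on a small
scenario. Chen uses the meta-property of disjunctiveness~\cite{EG17} to show that a
coalition or its complement wins. A second meta-property, non-simplicity, which goes back
to Nehring and Puppe~\cite{NP07}, shows that winning coalitions are closed under
intersection. Lemma~\ref{lem:three} replaces these two steps, and the final appeal to
ultrafilters, by one identity.

The constructions closest to ours are the two scenarios in Chen's proof of Theorem~9.
They too rely on secondary attacks, with all supports starting at rejected arguments, and
they also work in the standard reading. The scenarios printed for Theorem~8 cover only
its d-preferred case: in the one for disjunctiveness, the proposed extension both attacks
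and supports an outside argument, so it is neither safe nor closed. Our new ingredient is
the scenario of Figure~\ref{fig:main}, in which too few supports destroy maximality and
too many destroy conflict-freeness.

The principle behind the end of Lemma~\ref{lem:three} is known. A family of sets that
contains exactly one part of every partition into three parts is an ultrafilter.
Leinster~\cite[Proposition~1.5 and Corollary~1.6]{Leinster13} proves this and traces it
to Galvin and Horn~\cite{GH70}. The view of ultrafilters as additive $\{0,1\}$-valued
measures is classical~\cite[Lemma~3.1]{Leinster13}, as is their use in social
choice~\cite{KS72}. We need only the finite case, and have proved it directly.

Lauren et al.~\cite{LBT21} and Dickie et al.~\cite{DLBRT} study preservation by quota and
oligarchic rules in bipolar assumption-based argumentation. Their agents may disagree on
attacks as well as on supports, so their setting differs from the one considered here.

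\section{Conclusion}\label{sec:conclusion}

In the standard and necessary readings, the dictatorship theorem for preferred extensions
follows from one debate with four arguments, by distributing three views among the agents
and counting the groups that prevail. In the deductive reading, the same count handles
d- and s-preferred extensions with five or more arguments, while c-preferred extensions
can be preserved without a dictator. We have not treated frameworks with three arguments
or rules that violate neutrality. Both are natural places to try the method next.

\appendix
\section*{Appendix: Remaining Proofs}

Nothing here is needed for Theorem~\ref{thm:main}. In both scenarios below, $A,B,C,D,E$
are distinct arguments, and the sets $R_1,R_2,R_3$ are disjoint from each other and from
the attacks.

\subsection*{Proof of Theorem~\ref{thm:deductive}}

Let the attacks be $A\attacks B$, $B\attacks A$, $C\attacks D$, $D\attacks C$,
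$E\attacks D$ and $E\attacks E$, and put
\[
  R_1=\{C\supports B,\ D\supports B\},\qquad
  R_2=\{A\supports D\},\qquad
  R_3=\{C\supports E,\ E\supports B\}.
\]
Let $\Gamma=\Arg\setminus\{B,D,E\}$ and $\Delta=\Gamma\setminus\{C\}$. Both sets are
self-defending. Let $P$ say that $\Delta$ is a preferred extension of the given kind.

An admissible superset of $\Delta$ omits $B$, which $A$ attacks, and $E$, which attacks
itself. It therefore omits $D$, which only $E$ could defend against $E$. So $\Gamma$ is
the only proper superset of $\Delta$ that can be admissible. In particular, $P$ holds
whenever $\Delta$ is safe and $\Gamma$ is not conflict-free.

\paragraph{Where $P$ holds}
Under $R_1$ or $R_3$, the set $\Delta$ set-supports nothing and set-attacks only $B$.
Under $R_2$ it set-supports only $D$ and set-attacks only $B$ and $C$. Thus $\Delta$ is
safe in each case. Under $R_1$, $R_2$ and $R_3$, the set $\Gamma$ has the respective
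conflicts
\[
  C\supports B\attacks A,\qquad A\supports D\attacks C,\qquad
  C\supports E\supports B\attacks A .
\]

\paragraph{Where $P$ fails}
Under $\emptyset$, the set $\Gamma$ is safe, hence admissible in both senses, and so
$\Delta$ is not maximal. Under any relation containing $R_1\cup R_2$, the set $\Delta$
has the conflict $A\supports D\supports B\attacks A$. Lemma~\ref{lem:three} now
applies.\hfill$\Box$

\subsection*{Proof of Proposition~\ref{prop:nomination}}

A chain of supports that starts in a closed set stays in it. In the deductive reading, a
closed set is therefore conflict-free if and only if there is no direct attack among its
members. So a set is c-admissible if and only if it is closed, is self-defending, and has
no direct attack among its members. Only the first of these conditions depends on the
supports.

Let $\Delta$ be c-preferred in each of the BAFs $\langle\Arg,\attacks,S_i\rangle$, and
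let $S=S_1\cup\dots\cup S_n$. Then $S$ is disjoint from the attacks. A set is closed
under $S$ exactly when it is closed under every $S_i$. Hence it is c-admissible under $S$
exactly when it is c-admissible under every $S_i$. This holds for $\Delta$ and for no
proper superset of $\Delta$, so $\Delta$ is c-preferred under $S$.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:stable}}

Let the attacks be $E\attacks B$, $E\attacks D$, $B\attacks A$, $C\attacks C$ and
$D\attacks C$, and put
\[
  R_1=\{A\supports C\},\qquad
  R_2=\{A\supports D,\ C\supports B\},\qquad
  R_3=\{E\supports C\}.
\]
Let $P$ say that $\Delta=\Arg\setminus\{B,C,D\}$ is stable.

\paragraph{Where $P$ holds}
None of these supports ends in $\Delta$, and the only direct attack on a member of
$\Delta$ is $B\attacks A$. A conflict in $\Delta$ would thus require a chain of supports
from $\Delta$ to $B$, and no single $R_j$ contains one. The argument $E\in\Delta$
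directly attacks $B$ and $D$. Under $R_1$, $R_2$ and $R_3$, the set $\Delta$ also
set-attacks $C$, by the respective chains
\[
  A\supports C\attacks C,\qquad A\supports D\attacks C,\qquad E\supports C\attacks C .
\]

\paragraph{Where $P$ fails}
Under $\emptyset$, the set $\Delta$ does not set-attack $C$. Under any relation
containing $R_1\cup R_2$, it has the conflict $A\supports C\supports B\attacks A$.
Lemma~\ref{lem:three} now applies.\hfill$\Box$

\end{document}
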